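# The Largest Constant Step Size for Norm-Scaled Polar Updates on Strongly Convex Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

The polar update of Muon converges at a constant step size once it is multiplied by the nuclear norm of the gradient. For matrices with $r$ singular values, the admissible step size is then up to $r$ times smaller than that of gradient descent. We determine how much of this factor another unitarily invariant norm can recover. Over all strongly convex quadratics with largest curvature $L$, the best admissible step size is $\Theta(r^{-5/7}/L)$. A weighted sum of the Frobenius and nuclear norms attains this order, and for every norm we construct a quadratic on which a step size larger by a constant factor diverges. The Frobenius and spectral norms alone have the exact order $r^{-3/4}/L$. When the Hessian acts on one side of the matrix, the whole factor is recovered: the spectral norm gives a dimension-free rate, which is optimal to first order. None of these improvements is possible with a loss that decreases at every step.

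## 1. Introduction

Muon [1] trains a weight matrix by moving along an approximate polar factor $UV^\top$ of its gradient or momentum $G=U\Sigma V^\top$. The polar factor does not shrink near a minimizer, so with a constant step size the momentum-free iteration fails to converge from almost every initialization [4, 8].

A simple remedy is to multiply the polar factor by a norm of the gradient. The nuclear norm gives steepest descent in the spectral norm [2], also known as PolarGrad [3]. The Frobenius norm corresponds to grafting [5] the step length of gradient descent (GD) onto the polar direction.

The known guarantees concern the nuclear norm, and they lose a factor of the dimension. Let $r$ be the smaller dimension of the matrix, $L$ the largest curvature, and $\kappa$ the condition number. Lau et al. [3] use the step size $1/(rL)$ and need $O(r\kappa)$ iterations to halve the loss. For quadratics with gradient $H(X-X_\star)$, Jawanpuria, Garai and Mishra [4] prove convergence when $\alpha\operatorname{tr}(H)<2$, and show that a refinement of this condition is exact. They describe the regime of unbounded gain and vanishing length, to which PolarGrad belongs, as governed by the total curvature. This leaves open whether the lost factor is due to the polar direction or to the norm that scales it.

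In this work, we optimize over all unitarily invariant norms. Our contributions are as follows.

- **Larger step sizes.** An explicit norm converges on every strongly convex quadratic with a step size of order $r^{-5/7}/L$. It halves the loss in $O(r^{5/7}\kappa)$ iterations (Theorem 2).
- **A matching lower bound.** No norm admits step sizes of a larger order (Theorem 4). For $\kappa$ at least of order $r^3$, no norm improves on $r^{5/7}\kappa$ iterations (Corollary 5). The same construction shows that the exponent $3/4$ of Proposition 3 is exact for the Frobenius and spectral norms.
- **One-sided Hessians.** On the quadratics of [4], the spectral norm attains the rate $\kappa/(\kappa+1)$ in every dimension, and no norm beats $1-1/\kappa$ in the worst case (Proposition 6).

All proofs are in the appendix.

## 2. Problem Setting and Norm-Scaled Updates

We work in $\mathbb R^{d\times n}$ with $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $r=\min(d,n)\ge2$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a thin singular value decomposition $G=U\Sigma V^\top$, we put $\operatorname{msign}(G)=UV^\top$, with $\operatorname{msign}(0)=0$.

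**Objective.** Let $\mathcal H$ be a self-adjoint operator on $\mathbb R^{d\times n}$ with spectrum in $[\mu,L]$, where $\mu>0$, and let $\kappa=L/\mu$. We minimize
$$f(X)=\tfrac12\langle X-X_\star,\mathcal H(X-X_\star)\rangle .$$
The error is $E_t=X_t-X_\star$ and the gradient is $G_t=\mathcal HE_t$. We call $\mathcal H$ *one-sided* if it is left multiplication by a $d\times d$ matrix $H$, as in [4].

**Norm-scaled updates.** A *scaling* is a unitarily invariant norm $N$ with $N(uv^\top)=1$ for unit vectors $u,v$. Let $\nu\in[1,r]$ be its value on a matrix with $r$ unit singular values. Then $\|G\|_2\le N(G)\le\min\{\nu\|G\|_2,\|G\|_*\}$. The iteration with constant step size $\alpha>0$ is
$$X_{t+1}=X_t-\eta_tO_t,\qquad \eta_t=\alpha N(G_t),\qquad O_t=\operatorname{msign}(G_t).\tag{1}$$
Each such update has an unbounded gain and a vanishing length in the sense of [4]. On a rank-one gradient it is GD with step size $\alpha$, so step sizes are comparable across scalings.

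The *threshold* of $N$ is the supremum of all $u$ such that (1) converges from every $X_0$ for every $\mathcal H$ with $\alpha L\le u$. Table 1 collects the thresholds.

*Table 1. Thresholds on $\alpha L$. The first row is known [4, 6].*

| Scaling | One-sided Hessians | All Hessians |
|---|---|---|
| Nuclear | $2/r$ | $2/r$ |
| Frobenius | $\Theta(r^{-1/2})$ | $\Theta(r^{-3/4})$ |
| Spectral | $1$ | $\Theta(r^{-3/4})$ |
| Best scaling | $1$ | $\Theta(r^{-5/7})$ |

**Work and dissipation.** Write $F_t=2f(X_t)$, $p_t=\|G_t\|_*$ and $q_t=\|G_t\|_F$. If $\mathcal H=LI$ and $G_t=\operatorname{diag}(1,z,\dots,z)$, then $F_{t+1}-F_t=\eta_t(\eta_trL-2p_t)$. Letting $z\downarrow0$ shows that, for every scaling, a monotone loss requires $\alpha L\le2/r$. To go further we use the following balance.

**Lemma 1 (Loss balance).** *Let $D_t=p_{t+1}+\langle O_t,G_{t+1}\rangle$. Then:*

*(a) $F_{t+1}-F_t=\eta_t(p_{t+1}-p_t)-\eta_tD_t$;*

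*(b) $D_t\ge p_t+p_{t+1}-\eta_trL$;*

*(c) $D_t\ge 2q_t(q_t-\eta_t\sqrt r\,L)/c$ for every $c>0$ with $c\ge\|G_t\|_2$;*

*(d) $\|G_t-G_s\|_F^2\le L(p_s+p_t)\sum_{i=s}^{t-1}\eta_i$ for $s\le t$.*

We call $\eta_t(p_{t+1}-p_t)$ the *work* and $\eta_tD_t$ the *dissipation*. If $\eta_t$ were constant, the work would telescope. It can accumulate when the pair $(p_t,\eta_t)$ runs around a loop, and the threshold depends on how much work a loop can produce.

## 3. Convergence Beyond the Descent Threshold

The optimal order is attained by
$$N_\star(G)=\frac{\|G\|_F+r^{-2/7}\|G\|_*}{1+r^{-2/7}} .$$
Since $\|G\|_*=\langle G,\operatorname{msign}(G)\rangle$, this scaling costs two inner products once the polar factor is known.

**Theorem 2 (Linear convergence under the mixed scaling).** *If $N=N_\star$ and $\alpha L\le r^{-5/7}/48$, then for every $\mathcal H$, $X_0$ and $t\ge0$,*
$$f(X_t)\le 3\cdot2^{-\alpha\mu t/60}f(X_0).$$
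*Moreover, the loss never exceeds $12/11$ times any earlier value.*

The nuclear part of $N_\star$ adds a negative multiple of $\sum_t(p_{t+1}-p_t)^2$ to the work, which suppresses fast loops. Slow loops are limited by Lemma 1(d), which lets the gradient move only by order $\sqrt K$ in $K$ steps. The two effects meet at loops of length $r^{1/7}$. Without the nuclear part we obtain a smaller range.

**Proposition 3 (Frobenius and spectral scalings).** *If $N\le\|\cdot\|_F$ and $\alpha L\le r^{-3/4}/2$, then $f(X_t)\le2(1-\alpha\mu/4)^tf(X_0)$.*

## 4. Divergence for Every Scaling

We now show that both exponents are exact. Put $\bar\nu=\max\{\nu,\sqrt r\}$ and
$$\ell(N)=\min\Big\{\frac1\nu,\ \Big(\frac{\bar\nu}{r^5}\Big)^{1/6}\Big\}.$$
Considering $\nu\ge r^{5/7}$ and $\nu\le r^{5/7}$ separately gives $\ell(N)\le r^{-5/7}$. If $N\le\|\cdot\|_F$, then $\ell(N)=r^{-3/4}$.

**Theorem 4 (Divergence).** *There is an absolute constant $C$ with the following property. For every shape, scaling $N$ and step size $\alpha$, there are $\mathcal H$ and $X_0$ such that the spectrum of $\alpha\mathcal H$ lies in $[r^{-3}/C,\ C\ell(N)]$ and $\|E_t\|_F$ grows geometrically.*

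The following informal count explains the construction. Take $\alpha=1$. The gradient has one singular value near $1$, which dissipates $\Theta(1)$ per step, and $\Theta(r)$ small singular values of total mass about $P$, which dissipate almost nothing. Moving the small ones requires $L\gtrsim P/r$.

Over a loop of length $K$, we vary their mass by a constant fraction and vary the large singular value out of phase, with amplitude $a$. The work is of order $aP$, so it beats the dissipation when $a\gtrsim K/P$. Lemma 1(d) then demands $L\gtrsim K/P^3$, and the best choice of $P$ gives $L\approx K^{1/4}r^{-3/4}$. A scaling with large $\nu$ damps loops shorter than $(\nu^2/r)^{1/3}$, but it diverges on a flat spectrum once $L>2/\nu$. These two limits agree at $\nu=r^{5/7}$.

**Corollary 5 (Optimal rate).** *Let $\kappa\ge2Cr^3$. Suppose that (1) converges from every $X_0$ for every $\mathcal H$ with spectrum in $[\mu,L]$. Then on one of these problems the error shrinks at each step by exactly the factor*
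$$1-\alpha\mu\ \ge\ 1-\frac{C}{r^{5/7}\kappa}.$$

For such $\kappa$, the best pair $(N,\alpha)$ therefore needs $\Theta(r^{5/7}\kappa)$ iterations to halve the loss in the worst case.

## 5. One-Sided Hessians

On the quadratics of [4], the dependence on the dimension can be removed.

**Proposition 6 (Dimension-free rate).** *For one-sided Hessians and every scaling,*
$$\|G_{t+1}\|_2\le\max\{1-\alpha\mu,\ \alpha\nu L\}\,\|G_t\|_2,$$
*and the threshold lies in $[1/\nu,\min\{1,2/\nu\}]$. In particular, the spectral scaling with $\alpha=1/(L+\mu)$ has the rate $\kappa/(\kappa+1)$. If $\kappa\ge2$, no pair $(N,\alpha)$ has a worst-case rate below $1-1/\kappa$ over the one-sided Hessians with spectrum in $[\mu,L]$.*

Thus the total curvature in [4, Theorem 3] comes from the nuclear norm, and is not shared by the whole regime. With the best scaling, the polar direction needs asymptotically twice as many iterations as GD, whose rate is $(\kappa-1)/(\kappa+1)$.

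## 6. Conclusion

Replacing the nuclear norm enlarges the worst-case constant step size of a polar update by a factor $r/2$ on one-sided quadratics and by $\Theta(r^{2/7})$ on general quadratics. No unitarily invariant norm does better.

The lower bounds concern the worst initialization, and we make no claim about random ones. We have not optimized the constants. The range of Proposition 3 exceeds $2/r$ for $r>256$, whereas that of Theorem 2 does so only for much larger $r$.

---

# Appendix

**Organization of the appendix.** Appendix A discusses earlier work. Appendix B proves Lemma 1, Theorem 2 and Proposition 3. Appendix C proves Theorem 4 and Corollary 5, and Appendix D proves Proposition 6.

## A. Relation to prior results

**Nuclear scaling.** The closest result is [4, Theorem 3]. Its exact form is $\alpha\operatorname{tr}_n(H)<2$, where $\operatorname{tr}_n(H)$ sums the $\min(d,n)$ largest eigenvalues. Islamov et al. [6] show that steepest descent in any norm has the uniform threshold $2/S$, where $S$ is the largest curvature on the unit ball of that norm. For the spectral norm $S\le rL$, with equality at $\mathcal H=LI$. Zaika and Shumaylov [9] study the basins of convergence above $2/S$. These works scale the direction by the dual norm, for which the thresholds for descent and for global convergence coincide. Our results separate the two thresholds by a power of $r$.

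**Exact line search.** For one-sided Hessians, Shulgin et al. [7] show that the guaranteed relative decrease $\lambda_{\min}(H)/\operatorname{tr}(H)$ of the polar step is tight even under exact line search. The rate in Proposition 6 has no trace factor. Its proof uses a factorization of the next gradient that appears, for full-rank gradients, in Chen et al. [10].

**Tools.** Designing a trajectory first and fitting an objective to it afterwards is the method behind the heavy-ball counterexamples of [11]. The formula that fits our Hessian is a standard multi-secant construction [12], and the bits with limited independence are due to [13]. Splitting a sequence into a moving average and a remainder is a standard interpolation device.

## B. Proofs of the convergence results

We use $\mu F_t\le q_t^2\le LF_t$, $p_t\le\sqrt r\,q_t$, $\|O_t\|_F\le\sqrt r$, and the duality $\|G\|_*=\max_{\|Z\|_2\le1}\langle Z,G\rangle$. Once a gradient vanishes, all one-step inequalities below are trivial.

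*Proof of Lemma 1.* (a) Since $\mathcal H$ is self-adjoint,
$$F_{t+1}-F_t=\langle E_{t+1}-E_t,G_t+G_{t+1}\rangle=-\eta_t(p_t+D_t-p_{t+1}).$$

(b) We have $\langle O_t,G_{t+1}\rangle=p_t-\eta_t\langle O_t,\mathcal HO_t\rangle\ge p_t-\eta_trL$.

(c) The nonzero singular values of $Z=2G_t/c-O_t$ have the form $|2\sigma_i/c-1|\le1$. Hence $p_{t+1}\ge\langle Z,G_{t+1}\rangle$, that is, $D_t\ge2\langle G_t,G_{t+1}\rangle/c$. Now use $\|G_{t+1}-G_t\|_F\le\eta_t\sqrt r\,L$.

(d) We have $\|G_t-G_s\|_F^2\le L\langle G_t-G_s,E_t-E_s\rangle\le L(p_s+p_t)\|E_t-E_s\|_2$, and step $i$ has spectral norm at most $\eta_i$. ∎

The iteration depends only on $\alpha\mathcal H$, so we take $L=1$ in the next two proofs.

*Proof of Theorem 2.* Put $R=r^{1/7}$ and $y_t=q_t+p_t/R^2$. Then $\eta_t=\beta y_t$, where $\beta=\alpha/(1+R^{-2})\ge\alpha/2$. Let $u=\beta R^5\le1/48$.

*Step 1. The dissipation.* We have $\eta_t\sqrt r\le2uq_t$, so Lemma 1(c) with $c=q_t$ gives $D_t\ge q_t$. Lemma 1(b) gives $p_t\le D_t+uR^2y_t$. Therefore $y_t\le2D_t+uy_t$, and so $D_t\ge y_t/3$.

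Fix a horizon $T\ge1$. Let $|\cdot|$ be the Euclidean norm of a sequence over $0\le t<T$. Put $\Delta_t=p_{t+1}-p_t$ and $F^*=\max_{t\le T}F_t$. We sum Lemma 1(a), using $2\sum_{t<T}p_t\Delta_t=p_T^2-p_0^2-|\Delta|^2$ and $p_T^2\le R^7F^*$:
$$\frac{F_T-F_0}{\beta}\le\sum_{t<T}q_t\Delta_t-\frac{|\Delta|^2}{2R^2}-\frac{|y|^2}{3}+\frac{R^5}{2}F^*.\tag{2}$$

*Step 2. Increments of $q$.* Set $q_t=0$ for $t<0$ and $\Lambda^2=F^*+2\beta R^2|y|^2$. For every $j\ge0$, Lemma 1(d), the bound $p_t\le R^2y_t$ and the Cauchy–Schwarz inequality give
$$\sum_{t=0}^{T-1}(q_t-q_{t-j})^2\le jF^*+\beta R^2\sum_{t=j}^{T-1}(y_t+y_{t-j})\sum_{i=1}^jy_{t-i}\le j\Lambda^2.\tag{3}$$

*Step 3. The work.* Let $K=\lceil R\rceil$ and $\bar q_t=K^{-1}\sum_{j=0}^{K-1}q_{t-j}$. By (3), $|q-\bar q|\le\sqrt R\,\Lambda$. The sequence $\bar q_t-\bar q_{t-1}=(q_t-q_{t-K})/K$ has norm at most $\Lambda/\sqrt R$. Summation by parts and Young's inequality give
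$$\begin{aligned}
\sum_{t<T}q_t\Delta_t&=\sum_{t<T}(q_t-\bar q_t)\Delta_t-\sum_{t<T}(\bar q_t-\bar q_{t-1})p_t+\bar q_{T-1}p_T\\
&\le R^{1/2}\Lambda|\Delta|+R^{3/2}\Lambda|y|+\sqrt r\,F^*\\
&\le\frac{|\Delta|^2}{2R^2}+\frac{|y|^2}{6}+2R^3\Lambda^2+\sqrt r\,F^*.
\end{aligned}$$
Here $2R^3\Lambda^2=2R^3F^*+4u|y|^2$. Substituting into (2) and using $4u\le1/12$ yields
$$F_T+\frac\beta{12}|y|^2\le F_0+\frac{F^*}{12}.\tag{4}$$

*Step 4. The rate.* Applying (4) at a time where $F^*$ is attained gives $F^*\le\frac{12}{11}F_0$. Any iterate can serve as the initial point, so $F_T\le\frac{12}{11}F_t$ for all $t\le T$. Since $y_t^2\ge\mu F_t$, inequality (4) also gives $\sum_{t<T}F_t\le144F_0/(11\beta\mu)$. Combining the two, $TF_T\le29F_0/(\alpha\mu)$.

The loss therefore halves every $T=\lceil58/(\alpha\mu)\rceil\le60/(\alpha\mu)$ steps. Hence $F_t\le\frac{12}{11}2^{-\lfloor t/T\rfloor}F_0$, which implies the claim. ∎

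*Proof of Proposition 3.* Put $u=\alpha\sqrt r\le r^{-1/4}/2$ and $V_t=F_t-\eta_tp_t$. Since $\eta_t\le\alpha q_t$, we have $\eta_tp_t\le uF_t$, so $F_t/2\le V_t\le F_t$.

Lemma 1(c) with $c=N(G_t)$ gives $\eta_tD_t\ge2(1-u)\alpha q_t^2$. Also $|\eta_{t+1}-\eta_t|\le\alpha\|G_{t+1}-G_t\|_F\le u\eta_t$. By Lemma 1(a) and (b),
$$\begin{aligned}
V_{t+1}-V_t&=-\eta_tD_t+(\eta_t-\eta_{t+1})p_{t+1}\le-(1-u)\eta_tD_t+u\eta_t^2r\\
&\le-\big(2(1-u)^2-u^2\sqrt r\big)\alpha q_t^2\le-\tfrac14\alpha\mu V_t .
\end{aligned}$$
Iterating this inequality proves the claim. ∎

## C. Proof of the divergence theorem

By rescaling $\mathcal H$ we may take $\alpha=1$. We prescribe a periodic sequence of gradients and polar factors with positive net work. We then adjust the polar factors until the inner products between errors and gradients are symmetric, and fit a Hessian to them.

Throughout, $\varepsilon$ is a sufficiently small absolute constant, and $\delta>0$ is sufficiently small in terms of $\varepsilon$. The constants in $O(\cdot)$ are absolute and do not depend on $\varepsilon$ or $\delta$.

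*Step 1. Parameters.* Suppose first that $\bar\nu\ge\delta r^{5/7}$. Take $\mathcal H=(3/\nu)I$ and let $E_0$ have $r$ unit singular values. Then $E_t=(-2)^tE_0$. If $\nu\ge\sqrt r$, then $1/\nu\le\delta^{-7/6}\ell(N)$. Otherwise $r\le\delta^{-14/3}$ is bounded. The theorem holds in both cases.

Assume from now on that $\bar\nu<\delta r^{5/7}$. Let $K$ be the smallest power of two with $K\ge16(\bar\nu^2/r)^{1/3}$, so that $16\le K\le32\delta^{2/3}r^{1/7}$. Put
$$P=(Kr)^{1/4},\qquad a=\frac{K}{\varepsilon^2P}.$$
For small $\delta$,
$$\frac{64\,\nu P}{r}\le\frac{K^2}{P}=\Big(\frac{K^7}{r}\Big)^{1/4}\le\varepsilon^3,\qquad a\le\varepsilon,\qquad\frac Pr=O(\ell(N)).\tag{5}$$
Let $m$ be the largest multiple of $K^7$ with $4m+1\le r$. Then $m\ge r/5$.

*Step 2. Coordinates.* Time indices now lie in $\mathbb Z_K$. Let $\Omega$ consist of $m/K^7$ copies of the set of polynomials of degree at most six over the field with $K$ elements. Let $\mathbb E$ be the average over $\Omega$. Label the field elements by $\mathbb Z_K$, and let $b_t$ be the first bit of the value of the polynomial at the element labeled $t$. By Lagrange interpolation, any seven of the $b_t$ are independent uniform bits. Put
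$$A_t=b_t(1-b_{t-1}),\qquad B_t=1-A_t-A_{t+1}.$$
Then $\mathbb EA_t=1/4$ and $A_tA_{t+1}=0$, and $B_t$ is the indicator of $b_{t-1}\ge b_t\ge b_{t+1}$. Moreover,
$$4\,\mathbb E[A_tA_j]=\Theta^0_{tj}+\tfrac14,\tag{6}$$
where $\Theta^0$ is cyclic tridiagonal, with $3/4$ on the diagonal and $-1/4$ next to it. Note that $\frac14I\preceq\Theta^0\preceq\frac54I$.

We identify a triple $(x;g;g')\in\mathbb R\times\mathbb C^\Omega\times\mathbb C^\Omega$ with a block-diagonal matrix, padded with zeros. It has the $1\times1$ block $x$, and each complex entry becomes the $2\times2$ real matrix of multiplication by that entry. A complex entry contributes its modulus twice to the singular values, and $\operatorname{msign}$ replaces each nonzero entry by its phase. The inner product of two triples is
$$x_1x_2+2m\operatorname{Re}\mathbb E\big[\overline{g_1}g_2+\overline{g'_1}g'_2\big].$$

*Step 3. Gradients and polar factors.* Put
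$$\theta_t=2\pi t/K,\qquad \xi_t=e^{i\theta_t},\qquad s_t=1-a\sin\theta_t,\qquad h_t=1+\varepsilon\cos\theta_t,$$
and define
$$\begin{aligned}
\Gamma^0_t&=\Big(s_t;\ \ \tfrac{2P}mh_tA_t;\ \ \tfrac{2P}m\varepsilon\xi_tA_t\Big),\\
Q_t&=\Big(1;\ \ A_t-A_{t+1}+B_t\varphi_t;\ \ \xi_tA_t-\xi_{t+1}A_{t+1}+B_t\omega_t\Big).
\end{aligned}$$
The functions $\varphi_t,\omega_t$ map $\Omega$ to the unit circle and are chosen below, so every entry of $Q_t$ has modulus one. Let $\Gamma_t$ be the triple $\Gamma^0_t$ with each zero entry replaced by $r^{-4}$ times the corresponding entry of $Q_t$. Then
$$\operatorname{msign}(\Gamma_t)=Q_t.$$

The singular values of $\Gamma_t$ do not depend on $\varphi_t$ or $\omega_t$. Hence $\eta_t:=N(\Gamma_t)$ is already determined. All singular values other than $s_t$ are at most $20P/r$, so (5) gives
$$0\le\eta_t-s_t\le20\nu P/r\le K^2/P,\qquad\eta_t=1+O(\varepsilon).\tag{7}$$

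*Step 4. The work exceeds the dissipation.* Define
$$w_t=\eta_t(h_{t+1}-h_t)-\eta_t(s_t+s_{t+1})/P.$$
By (5) and (7), $w_t=O(\varepsilon/K)$. We claim that
$$\sum_tw_t\ge2K/P.\tag{8}$$

Since $h_{-t}=h_t$, the singular values of $\Gamma_t$ and $\Gamma_{-t}$ agree except for $s_t$ and $s_{-t}$. Consider $N$ as a function of this first entry $x$, with the others fixed. It is convex, it is at least $x$, and it is at most $K^2/P\le1/4$ at $x=0$. Its slopes on $[1/2,\infty)$ are therefore at least $1/2$. It follows that
$$-\sum_t\eta_t\sin\theta_t=\frac12\sum_t(\eta_{-t}-\eta_t)\sin\theta_t\ge\frac a2\sum_t\sin^2\theta_t=\frac{aK}4 .$$
Also $\sum_ts_t\cos\theta_t=0$, so (7) gives $|\sum_t\eta_t\cos\theta_t|\le K^3/P$. Finally,
$$h_{t+1}-h_t=-\varepsilon\sin\theta_1\sin\theta_t-\varepsilon(1-\cos\theta_1)\cos\theta_t,$$
where $\sin\theta_1\ge4/K$ and $1-\cos\theta_1=O(K^{-2})$. Hence
$$\sum_tw_t\ge\varepsilon a-O(K/P)=\big(\varepsilon^{-1}-O(1)\big)K/P,$$
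which proves (8).

*Step 5. The free phases.* Call $j$ *far* from $t$ if $j\notin\{t-1,t,t+1,t+2\}$. In that case $A_j$ is independent of $(b_{t-1},b_t,b_{t+1})$.

Choose unit complex numbers $\omega_t',\omega_t''$ with
$$\omega_t'+\omega_t''=\Big(\frac K{5\eta_t}-1\Big)(\xi_t-\xi_{t+1}).$$
This is possible because the right side has modulus at most $2\pi/(5\eta_t)\le2$. Let $\omega_t$ equal $\omega_t'$ where $b_t=1$ and $\omega_t''$ where $b_t=0$. The third component of $Q_t$ then depends only on $(b_{t-1},b_t,b_{t+1})$, and its mean is $K(\xi_t-\xi_{t+1})/(20\eta_t)$.

Let $c_{tj}$ be the contribution of the third components to $\eta_t\langle Q_t,\Gamma^0_j\rangle/P$, and put
$$M_{tj}=\frac{\varepsilon K}{20}\cos(\theta_t-\theta_j).$$
By independence,
$$c_{tj}=M_{tj}-M_{t+1,j}\quad\text{for $j$ far from $t$}.\tag{9}$$
For all $j$, both sides of (9) are $O(\varepsilon)$. Also $c_{tt}=-c_{t,t+1}=\varepsilon\eta_t$.

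For the second component, let $J_t\le B_t$ be the indicator of $b_{t-1}=b_t=b_{t+1}$. For $j\notin\{t,t+1\}$ put
$$\psi_{tj}=-16J_t(2b_{j-1}-1)(2b_j-1).$$
We claim that $\mathbb E[\psi_{tj}A_l]$ is $1$ if $l=j$ and $0$ otherwise. At most seven bits are involved, so we may treat them as independent. If $l\in\{t,t+1\}$, then $J_tA_l=0$. Otherwise, condition on $J_t=1$, which has probability $1/4$ and merges three bits into one uniform bit. If $l\ne j$, one of $b_{j-1},b_j$ is then independent of the other one and of $A_l$ jointly, so the mean is zero. If $l=j$, the mean is $-16\cdot\frac14\cdot(-\frac14)=1$.

Let $\gamma_{tj}$ be real numbers with $\gamma_{tt}=\gamma_{t,t+1}=0$ and $\sum_j|\gamma_{tj}|\le1/16$. Define $\varphi_t$ by $\operatorname{Re}\varphi_t=\sum_j\gamma_{tj}\psi_{tj}$ and $\operatorname{Im}\varphi_t\ge0$. By (6),
$$\frac{\eta_t\langle Q_t,\Gamma^0_j\rangle}P=\frac{\eta_ts_j}P+\eta_th_j\big(\Theta^0_{tj}-\Theta^0_{t+1,j}+4\gamma_{tj}\big)+c_{tj}=:\Psi_{tj}(\gamma).\tag{10}$$
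We regard $\Psi$ as an affine function, defined without the size restriction on $\gamma$.

*Step 6. A linear system.* The unknowns are $\gamma$, a real number $k$, and a symmetric cyclic tridiagonal matrix $\Theta$ with $\Theta_{00}=3/4$. With $S=M+\Theta$, consider
$$\Psi_{tj}(\gamma)=S_{tj}-S_{t+1,j}-k+e_{tj},\qquad t,j\in\mathbb Z_K.\tag{11}$$
We first solve this for $e=0$.

Adding the equations for $j=t$ and $j=t+1$ gives $\Theta_{t+1,t+1}=\Theta_{tt}+w_t-2k$. This cyclic recursion is solvable exactly when $k=\frac1{2K}\sum_tw_t$. Thus $k\ge1/P$ by (8), $k=O(\varepsilon/K)$, and $\Theta_{tt}=3/4+O(\varepsilon)$. The equation for $j=t$ then gives $\Theta_{t,t+1}=-1/4+O(\varepsilon)$.

Each remaining equation determines one $\gamma_{tj}$. For $j\in\{t-1,t+2\}$ we get $\gamma_{tj}=O(\varepsilon)$, because $\Theta-\Theta^0$ and $\eta_th_j-1$ are $O(\varepsilon)$. For far $j$, equation (9) leaves
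$$4\eta_th_j\gamma_{tj}=-k-\eta_ts_j/P=O(\varepsilon/K).$$
Hence $\sum_j|\gamma_{tj}|=O(\varepsilon)$.

The same elimination solves (11) uniquely for every array $e$. The solution is affine in $e$, and each unknown differs from its value at $e=0$ by $O(K\max|e_{tj}|)$.

*Step 7. Adding the growth.* Let $\mathcal C$ be the closed cube of radius $r^{-1/2}$ around the solution for $e=0$. By (5), $K^2/\sqrt r\le\varepsilon^6$ and $P/\sqrt r\le\varepsilon^3$. So throughout $\mathcal C$,
$$\sum_j|\gamma_{tj}|\le\tfrac1{16},\qquad\Theta\succeq\tfrac18I,\qquad k\ge\tfrac1{2P}.\tag{12}$$
To a point of $\mathcal C$ assign the array
$$e_{tj}=-S_{t+1,j}/r-\eta_t\langle Q_t,\Gamma_j-\Gamma^0_j\rangle/P.$$
It depends continuously on the point, and its entries are $O(K/r)$. The corresponding solution of (11) is within $O(K^2/r)\le r^{-1/2}$ of the center, so it lies in $\mathcal C$.

By Brouwer's theorem this map has a fixed point. At that point, with $\rho=1+1/r$,
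$$\eta_t\langle Q_t,\Gamma_j\rangle=P\,(S_{tj}-\rho S_{t+1,j}-k).\tag{13}$$

*Step 8. The errors.* Since $\rho^K\ne1$, the cyclic recursion
$$Y_t-\rho Y_{t+1}=\eta_tQ_t\tag{14}$$
has a unique solution. It satisfies $\max_t\|Y_t\|_F\le2\sqrt r/(\rho-1)=2r^{3/2}$.

By (13), the sequences $t\mapsto\langle Y_t,\Gamma_j\rangle$ and $t\mapsto P(S_{tj}+kr)$ solve the same cyclic recursion. Therefore
$$\langle Y_t,\Gamma_j\rangle=W_{tj}:=P(S_{tj}+kr),$$
and $W$ is symmetric. For $v\in\mathbb R^K$, put $\hat v_0=|\sum_jv_j|$ and $\hat v_1=|\sum_jv_j\xi_j|$. By (12),
$$v^\top Wv\ge\frac r2\,\hat v_0^2+\frac{\varepsilon PK}{20}\,\hat v_1^2+\frac P8\,|v|^2.\tag{15}$$

Write $\mathbf Gv=\sum_jv_j\Gamma_j$ and $\mathbf Yv=\sum_jv_jY_j$. The first component of $\mathbf Gv$ has modulus at most $\hat v_0+a\hat v_1$. For the other two components, (6) gives
$$\mathbb E\Big|\sum_jx_jA_j\Big|^2\le\Big|\sum_jx_j\Big|^2+\sum_j|x_j|^2,$$
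which we apply with $x_j=v_jh_j$ and with $x_j=v_j\xi_j$. The entries of size $r^{-4}$ contribute $O(Kr^{-7})|v|^2$. Altogether,
$$\|\mathbf Gv\|_F^2=O\Big(\hat v_0^2+a^2\hat v_1^2+\frac{P^2}r\big(\hat v_0^2+\hat v_1^2+|v|^2\big)\Big).$$
Since $P^4=Kr$, we have $a^2=\varepsilon^{-4}KP^2/r$. Also $1\le P\le\sqrt r$. Comparing term by term with (15),
$$\|\mathbf Gv\|_F^2\le\lambda\,v^\top Wv,\qquad\lambda=C_0\,\varepsilon^{-5}P/r,\tag{16}$$
for an absolute constant $C_0\ge1$.

*Step 9. The Hessian.* Let $\Pi$ be the orthogonal projection of $\mathbb R^{d\times n}$ onto the complement of the range of $\mathbf Y$. Set
$$\mathcal H=\mathbf GW^{-1}\mathbf G^*+\lambda\Pi .$$
Since $\mathbf G^*\mathbf Y=W$, we have $\mathcal HY_t=\Gamma_t$. By (16), the largest eigenvalue of $\mathcal H$ is at most $2\lambda$. By (5), this is at most $C\ell(N)$.

For the smallest eigenvalue, write a matrix as $X=\mathbf Yv+Z$ with $Z=\Pi X$. Then
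$$\langle X,\mathcal HX\rangle=\big|W^{1/2}v+W^{-1/2}\mathbf G^*Z\big|^2+\lambda\|Z\|_F^2 .$$
Suppose this is at most $1$. Then $\|Z\|_F\le\lambda^{-1/2}\le\sqrt r$, and (16) gives $|W^{-1/2}\mathbf G^*Z|\le1$. Hence $|W^{1/2}v|\le2$, and $|v|=O(P^{-1/2})$ by (15). As $K\le P$,
$$\|X\|_F\le2r^{3/2}\sqrt K\,|v|+\sqrt r=O(r^{3/2}).$$
The smallest eigenvalue is therefore at least $r^{-3}/C$.

Finally, suppose that $E_t=\rho^tY_{t\bmod K}$. Then $G_t=\rho^t\Gamma_t$, so $N(G_t)=\rho^t\eta_t$ and $\operatorname{msign}(G_t)=Q_t$. By (14), the next error is $\rho^{t+1}Y_{t+1}$. Thus the iteration started at $E_0=Y_0$ follows this trajectory. Every $Y_t$ is nonzero because $\Gamma_t\ne0$, so the error grows geometrically. ∎

*Proof of Corollary 5.* Convergence from a rank-one error for $\mathcal H=LI$ forces $\alpha L<2$. Hence $\alpha\mu<2/\kappa\le r^{-3}/C$. If $\alpha L\ge Cr^{-5/7}$, the Hessian of Theorem 4 would have its spectrum in $[\mu,L]$, a contradiction. So $\alpha\mu<Cr^{-5/7}/\kappa$. For $\mathcal H=\mu I$ and a rank-one error, $E_t=(1-\alpha\mu)^tE_0$. ∎

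## D. Proof for one-sided Hessians

*Proof of Proposition 6.* Since $G_t=(G_tG_t^\top)^{1/2}O_t$ at every rank,
$$G_{t+1}=\big((G_tG_t^\top)^{1/2}-\eta_tH\big)O_t .$$
The first factor is symmetric, with spectrum in $[-\eta_tL,\ \|G_t\|_2-\eta_t\mu]$. Together with $\alpha\|G_t\|_2\le\eta_t\le\alpha\nu\|G_t\|_2$, this gives the stated inequality. In particular, the threshold is at least $1/\nu$.

For the upper bounds, take $H=\lambda I$. An error with $r$ equal singular values is multiplied by $1-\alpha\lambda\nu$ at each step, so the threshold is at most $2/\nu$.

Next let $G_0=\operatorname{diag}(1,z,0,\dots,0)$ with $z>0$, and choose $\lambda$ by
$$\alpha\lambda=(1+z)/N(G_0)\in[1,1+z].$$
Then $G_1=-\operatorname{diag}(z,1,0,\dots,0)$ and $G_2=G_0$. Letting $z\downarrow0$ shows that the threshold is at most $1$.

Finally, let $\kappa\ge2$, and suppose that (1) converges on all one-sided problems with spectrum in $[\mu,L]$. Rank-one errors force $\alpha L<2$, so $\alpha\mu<1$. If $\alpha L>1$, the two-cycle above has $\lambda\in[\mu,L]$ for small $z$, a contradiction. Hence $\alpha L\le1$, and a rank-one error for $H=\mu I$ shrinks by exactly $1-\alpha\mu\ge1-1/\kappa$ per step. ∎
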